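# Certifying Gaussian Process Classifiers without Exponential Dependence on the Dimension or the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a Gaussian process (GP) classifier against bounded perturbations amounts to computing the range of its class probabilities over a box. Branch-and-bound does this to any tolerance $\epsilon$ in finitely many steps, but at a cost exponential in the input dimension and in the number of classes. We give a deterministic algorithm with the same guarantee whose cost is polynomial in both, and in the number of training points, times $2^{O(\kappa\log\kappa)}$. For bounded prior variance, $\kappa=O((1+\mathrm{KL})/\epsilon^2)$, where $\mathrm{KL}$ is the divergence of the posterior from the prior. The result holds for any fixed sum of product kernels. It extends to stationary spectral kernels and, with a larger exponent, to Matérn and rational quadratic kernels. Under the Gap Exponential Time Hypothesis, a factor $2^{\Omega(\kappa)}$ is necessary, even when the posterior mean is constant.

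## 1 Introduction

A classifier is adversarially robust at an input if no small perturbation changes its decision. For a GP, the class probabilities depend on both the posterior mean and the posterior covariance, so a certificate for them must control the two together.

Patanè et al. (2021) gave a general method for this task. Their main theorem shows that their lower and upper bounds meet as the input region shrinks. Branch-and-bound therefore encloses the extreme class probabilities over a box $T\subset\mathbb R^d$ to any tolerance $\epsilon$ in finitely many steps. Its worst-case cost is exponential in $d$, and with $m$ classes it also uses of the order of $\epsilon^{-m}$ latent boxes. They identify this cost as a limitation of the approach.

We show that the exponential cost can be made to depend on how far training has moved the GP from its prior, and not on $d$ or $m$. Our contributions are as follows.

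- We compute the same $\epsilon$-exact bounds in $2^{O(\kappa\log\kappa)}\,\mathrm{poly}(N,d,m)$ operations, where $N$ is the number of training points and $\kappa=O((1+\mathrm{KL})/\epsilon^2)$ (Theorem 9).
- The algorithm outputs $2^{O(\kappa\log\kappa)}$ points of $T$ that represent every value of the posterior mean and covariance on $T$. One list serves for regression and for all classes.
- We give a model with $N=1$ and bounded $\mathrm{KL}$ on which the earlier scheme needs $(c/\epsilon)^{d-1}/d$ boxes (Proposition 10).
- We prove that our exponent is optimal up to the factor $\log\kappa$ under Gap-ETH. The hard instances have a constant posterior mean, so no bound in terms of the mean alone is possible (Theorem 11).

Sections 2 and 3 fix the setting. Section 4 covers the joint range of the mean and covariance, and Section 5 passes to class probabilities. Section 6 contains the main theorem and the lower bounds. Appendix A treats further kernels and $\ell_p$ balls.

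### 1.1 Related Works

The closest work is that of Patanè et al. (2021), which extends Blaas et al. (2020). Schweidtmann et al. (2021) optimise trained GPs using McCormick relaxations. Tang et al. (2026) tighten the relaxations for the posterior mean and prove $\epsilon$-global convergence. All of these subdivide the input space, and none gives a bound polynomial in $d$. Lee et al. (2021) obtain dimension-independent exponents for finding the mode of a Gaussian kernel density estimate. That problem has positive weights, no constraints and no variance term.

Our method rests on a tensor decomposition. Greedy approximation by $O(\eta^{-2})$ rank-one tensors goes back to Frieze and Kannan (1999) and Fernandez de la Vega et al. (2005), whose algorithms are for tensors of fixed order. Here the order is $d$. For unbounded order, Bakshi et al. (2025) find the product state closest to a $d$-qubit state in time $d^{\mathrm{poly}(1/\eta)}$, given copies of the state. We borrow their plan of sweeping over the coordinates and searching near a short list of product vectors. Our bound, for explicitly given tensors, has no dependence on $\eta$ in the exponent of $d$.

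The key step, Lemma 2, combines the tensor-train SVD (Oseledets, 2011) with the shrinkage of Frequent Directions (Liberty, 2013). We shrink both sides of each cut, which makes the error independent of the order. Dynamic programming over nets of tensor-train states appears in Aharonov et al. (2010) and Schuch and Cirac (2010). Lemma 5 adapts the Markov chain approximation of Kushner and Dupuis (2001).

## 2 Bayesian Learning with Gaussian Processes

The latent process has $m$ coordinates, with $m=1$ for two-class problems. They are independent under the prior. Coordinate $a$ has a constant mean $\mu_a$ and its own kernel $k_a$. We assume that $k_a(x,x)$ is constant and at most $s^2$, where $s\ge1$.

Let $\mathbf x=(x^{(1)},\dots,x^{(N)})$ be the training or inducing inputs, and let $\mathbf K=\Sigma_{\mathbf x,\mathbf x}$ be their prior covariance. As in Patanè et al. (2021), the posterior is any Gaussian approximation of the form
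$$\bar\mu(x)=\mu+\Sigma_{x,\mathbf x}\mathbf t,\qquad \bar\Sigma(x)=\Sigma_{x,x}-\Sigma_{x,\mathbf x}S\,\Sigma_{\mathbf x,x},\tag{1}$$
with $S\succeq0$ and $\mathbf K-\mathbf KS\mathbf K\succeq0$. The probability of class $i$ is
$$\pi_i(x)=\mathbb E\,\sigma_i(\xi),\qquad \xi\sim\mathcal N(\bar\mu(x),\bar\Sigma(x)),$$
where $\sigma$ is the probit, logistic or softmax function.

We measure the effect of training by
$$\mathcal I=\mathbf t^\top\mathbf K\mathbf t+\operatorname{tr}(S\mathbf KS\mathbf K).$$

**Lemma 1.** *Let $\mathrm{KL}$ be the Kullback–Leibler divergence of the posterior from the prior at $\mathbf x$. Then $\mathcal I\le4\,\mathrm{KL}$.*

*Proof.* Let $\lambda_l\in[0,1]$ be the eigenvalues of $\mathbf K^{1/2}S\mathbf K^{1/2}$. Then $2\,\mathrm{KL}=\mathbf t^\top\mathbf K\mathbf t+\sum_l(-\lambda_l-\ln(1-\lambda_l))$. Each summand is at least $\lambda_l^2/2$, and $\sum_l\lambda_l^2=\operatorname{tr}(S\mathbf KS\mathbf K)$. ∎

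Write $|\cdot|$ for the Euclidean or Hilbert norm. Choose feature maps with $k_a(x,x')=\langle\Psi_a(x),\Psi_a(x')\rangle$, and put
$$w_a=\sum_it_{ai}\Psi_a(x^{(i)}),\qquad w_{ab}=\sum_{i,l}S_{ai,bl}\,\Psi_a(x^{(i)})\otimes\Psi_b(x^{(l)}).$$
Equation (1) becomes
$$\bar\mu_a(x)=\mu_a+\langle w_a,\Psi_a(x)\rangle,\qquad \bar\Sigma_{ab}(x)=\delta_{ab}k_a(x,x)-\langle w_{ab},\Psi_a(x)\otimes\Psi_b(x)\rangle,\tag{2}$$
and expanding the norms gives
$$\sum_a|w_a|^2+\sum_{a,b}|w_{ab}|^2=\mathcal I.\tag{3}$$

## 3 Problem Formulation

**Problem 1 (Prediction Ranges).** Given a posterior (1), a box $T$ and $0<\epsilon\le1/2$, enclose each of $\pi_{\min,i}(T)=\min_T\pi_i$ and $\pi_{\max,i}(T)=\max_T\pi_i$ in an interval of length at most $\epsilon$.

We scale the inputs so that the sides of $T$ have length at most one. We let $\Lambda\ge1$ be a Lipschitz constant of the kernels on $T\times T$.

**Definition 1 (Separable Kernel).** A *product kernel* has the form $\prod_{j=1}^dk^{(j)}(x_j,x'_j)$, where each factor is a real positive semi-definite kernel with unit diagonal. A kernel is *$J$-separable* if it is a non-negative combination of at most $J$ product kernels.

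Squared-exponential and periodic kernels, with arbitrary length-scales, are $1$-separable. Sums and products of separable kernels are separable.

We count real arithmetic operations. Kernel factors, elementary functions and standard quantiles have unit cost, and a symmetric eigendecomposition has cubic cost.

### 3.1 Outline of the Approach

For a product kernel, each inner product in (2) pairs a tensor of order $d$ with a rank-one tensor depending on $x$. We approximate it uniformly by a few terms of the form $\prod_jg_j(x_j)$. By (3), the total number of terms over all entries depends only on $\mathcal I/\epsilon^2$, $J$ and $s$. We then cover the joint range of these terms by processing one coordinate at a time.

In both stages, the difficulty is that errors accumulate over the $d$ coordinates. Allowing an error of $\epsilon/d$ per coordinate would bring $d$ back into the exponential factor. We instead charge the errors to decreasing quantities that start at one.

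## 4 Bounding Posterior Mean and Variance Function

Let $H_1,\dots,H_d$ be Euclidean spaces. A *product vector* is a tensor $\phi=\phi_1\otimes\dots\otimes\phi_d$ with unit factors. A tensor is *explicit* if it is given as a linear combination of product vectors. An operator into a Euclidean space $Y$ is explicit if it is given as $\sum_lu_l\psi_l^\top$, with $u_l\in Y$ and product vectors $\psi_l$. In this section, $n$ denotes the length of the input description.

### 4.1 Compressing a Tensor

**Lemma 2.** *Let $E:H_1\otimes\dots\otimes H_M\to Y$ be explicit with $\|E\|_F\le1$, and let $r\ge1$ be an integer. In time $\mathrm{poly}(n,r)$ one can compute linear maps $A_1,\dots,A_M$ and $E_M$, of operator norm at most one, with the following property. For all $\phi_b\in H_b$ with $|\phi_b|\le1$, the states*
$$v_0=1,\qquad v_b=A_b(v_{b-1}\otimes\phi_b)\in\mathbb R^r$$
*satisfy $|E(\phi_1\otimes\dots\otimes\phi_M)-E_Mv_M|\le r^{-1/2}$.*

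*Proof.* We construct maps $E_b$ from the $b$th state space to $H_{b+1}\otimes\dots\otimes H_M\otimes Y$. The map $E_0$ sends $1$ to $E$, viewed as a tensor.

Given $E_{b-1}$, move the factor $H_b$ to the input side, and call the resulting matrix $G$. Take a singular value decomposition $G=\sum_i\lambda_ip_iq_i^\top$, where $\lambda_1\ge\lambda_2\ge\dots\ge 0$ and the $q_i$ form an orthonormal basis of the domain. Let $\tau_b=\lambda_{r+1}$, or $0$ if there is no such value. Set
$$c_i=\begin{cases}(1-\tau_b^2/\lambda_i^2)^{1/2}&\text{if }\lambda_i>\tau_b,\\0&\text{otherwise,}\end{cases}\qquad A_b=\sum_{i\le r}c_ie_iq_i^\top,\qquad E_b=GA_b^\top .$$
Since $\lambda_i^2(1-c_i^2)=\min(\lambda_i^2,\tau_b^2)$, we have $\|E_{b-1}\|_F^2-\|E_b\|_F^2\ge r\tau_b^2$. Hence $\sum_b\tau_b^2\le1/r$.

For $z=v_{b-1}\otimes\phi_b$, the same identity gives
$$|Gz-E_bv_b|^2=\sum_i\lambda_i^2(1-c_i^2)^2\langle q_i,z\rangle^2\le\tau_b^2\sum_i(1-c_i^2)\langle q_i,z\rangle^2\le\tau_b^2\big(|v_{b-1}|^2-|v_b|^2\big).$$
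The vector $Gz$ is the contraction of $E_{b-1}v_{b-1}$ with $\phi_b$. Contracting further with $\phi_{b+1},\dots,\phi_M$ does not increase norms. By telescoping and Cauchy–Schwarz, the total error is at most
$$\sum_b\tau_b\big(|v_{b-1}|^2-|v_b|^2\big)^{1/2}\le\Big(\sum_b\tau_b^2\Big)^{1/2}|v_0|\le r^{-1/2}.$$

Each $E_b$ has as many terms as $E$, with the same factors in $H_{b+1},\dots,H_M,Y$. So $G^\top G$, which determines $A_b$, is computed from polynomially many inner products. ∎

### 4.2 Searching near a Product Vector

Searching over the states of Lemma 2 costs about $M^{O(r)}$, which is too much when $M=d$. Near a known product vector, we can group the coordinates into few blocks. For product vectors $\phi$ and $y$, define
$$D(\phi,y)=\sum_j\big(1-\langle\phi_j,y_j\rangle^2\big),\qquad\text{so that}\qquad|\langle\phi,y\rangle|\le e^{-D(\phi,y)/2}.\tag{4}$$

**Lemma 3.** *Let $E$ be explicit with $\|E\|_F\le1$. Let $y$ be a product vector, $R\ge1$ and $0<\eta\le1/2$. In time $(R/\eta)^{O(\eta^{-2})}\mathrm{poly}(n)$ one can find a product vector $\psi$ such that $|E\psi|\ge|E\phi|-\eta$ for every product vector $\phi$ with $D(\phi,y)\le R$.*

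*Proof.* Put $\zeta=\eta/6$, $Q=\lceil32R^2/\zeta^2\rceil$ and $M=Q^3$. Carter and Wegman (1979) give $\mathrm{poly}(d,M)$ assignments of the coordinates to $M$ blocks, such that any two coordinates share a block in at most a fraction $1/M$ of them. We run the procedure below for each assignment and return the best result. Fix $\phi$ as in the statement, with signs chosen so that $\langle\phi_j,y_j\rangle\ge0$.

*Step 1: a good assignment.* Give coordinate $j$ the mass $p_j=1-\langle\phi_j,y_j\rangle^2$. Call $j$ *crowded* if the other coordinates in its block have total mass above $Q^{-2}$. By Markov's inequality, this happens in at most a fraction $R/Q$ of the assignments. So for some assignment, which we now fix, the crowded coordinates have total mass at most $R^2/Q$.

Obtain $\phi'$ from $\phi$ by replacing each crowded factor with $y_j$. Then $\langle\phi,\phi'\rangle\ge1-R^2/Q$, and so $|\phi-\phi'|\le\zeta$. A block containing two uncrowded coordinates has total mass at most $2Q^{-2}$.

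*Step 2: linearising the blocks.* Let $L_b$ be the span of the tensors that differ from $\bigotimes_{j\in b}y_j$ in at most one factor. It is isometric to $\mathbb R\oplus\bigoplus_{j\in b}y_j^\perp$. Call a vector of $L_b$ *admissible* if it is of one of two types:

1. $\bigotimes_{j\in b}y_j$ with one factor replaced by a vector of norm at most one;
2. $\ell(z)=(1,z)/\sqrt{1+|z|^2}$, where $z=(z_j)_{j\in b}$ and $|z|^2\le4Q^{-2}$.

With $\ell(z)$ we associate the product vector $\bigotimes_j(y_j+z_j)/\sqrt{1+|z_j|^2}$. Writing $u=|z|^2$, the inner product of the two is
$$\Big(\frac{1+u}{\prod_j(1+|z_j|^2)}\Big)^{1/2}\ge\big((1+u)e^{-u}\big)^{1/2}\ge1-u^2\ge1-16Q^{-4}.$$

Let $a=a_1\otimes\dots\otimes a_M$ have admissible factors. Obtain $\hat a$ by replacing each factor of type 2 with its associated product vector. Then $\hat a$ is a product vector times a scalar in $[0,1]$, and
$$|a-\hat a|^2\le32MQ^{-4}\le\zeta^2 .$$
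Moreover, $\phi'=\hat a$ for some such $a$. A block with exactly one uncrowded coordinate is of type 1. Every other block is of type 2, because an uncrowded coordinate in it has $|z_j|^2=p_j/(1-p_j)\le2p_j$.

*Step 3: dynamic programming.* The restriction of $E$ to $L_1\otimes\dots\otimes L_M$ is explicit, since its terms can be projected block by block. Apply Lemma 2 to it with $r=\lceil\zeta^{-2}\rceil$, and put $\delta=\zeta/(2M)$.

Fix a state $v$. In either type of admissible vector, the free parameter ranges over a ball of radius at most one. The next state $A_b(v\otimes a_b)$ is a $1$-Lipschitz function of this parameter. It depends only on the parameter's norm and on its projection onto a known subspace of dimension at most $r$. We may therefore confine the parameter to a subspace of dimension at most $r+1$. Thus $d(r/\delta)^{O(r)}$ admissible vectors reach every possible next state to within $\delta$.

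Starting from $v_0=1$, apply these transitions to all stored states. Then keep one state, with its history, in each cell of a grid whose cells have diameter $\delta$. The transitions are contractions, so every reachable final state is within $2M\delta=\zeta$ of a stored one. Among the stored histories $a'$, return the normalised $\hat a'$ with the largest value.

In passing from $\phi$ to the output, we lose at most $\zeta$ in Step 1, $2\zeta$ in Step 2, $2\zeta$ from Lemma 2 and $\zeta$ from the grids. Normalising does not decrease the value. The total loss is at most $\eta$, and the cost is $(r/\delta)^{O(r)}\mathrm{poly}(n,M)$. ∎

### 4.3 Decomposing a Tensor

**Proposition 4.** *Let $w\in H_1\otimes\dots\otimes H_d$ be an explicit unit tensor and $0<\eta\le1/2$. In time $(1/\eta)^{O(\eta^{-2})}\mathrm{poly}(n)$ one can find at most $16/\eta^2$ product vectors $\psi_i$, and reals $u_i$ with $\sum_iu_i^2\le1$, such that*
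$$\Big|\Big\langle w-\sum_iu_i\psi_i,\ \phi\Big\rangle\Big|\le\eta\qquad\text{for every product vector }\phi .$$

*Proof.* View $w$ as an operator $W_j$ from $H_1\otimes\dots\otimes H_j$ to $H_{j+1}\otimes\dots\otimes H_d$. Its range lies in the span of the tails of the terms of $w$. Factorising the Gram matrix of these tails makes $W_j$ explicit.

For $j=0,\dots,d$ we construct a decomposition $W_j=\sum_iu_i\psi_i^\top+E$, in which the $\psi_i$ are product vectors, called *atoms*, and
$$|u_i|\ge\frac\eta4,\qquad\sum_i|u_i|^2\le1,\qquad|E\phi|\le\eta_j:=\frac\eta2\Big(1+\frac jd\Big)\ \text{ for all product vectors }\phi.\tag{5}$$
The first two conditions imply that there are at most $16/\eta^2$ atoms and that $\sum_i|u_i|\le4/\eta$. For $j=0$, take $\psi_1=1$, $u_1=w$ and $E=0$. The case $j=d$ is the claim.

Suppose level $j-1$ is complete. Start with $E=W_j$, and set $R=1+2\ln(16d/\eta^2)$. The *centres* are the atoms of level $j-1$, each extended by an arbitrary unit factor, together with the atoms found so far at level $j$.

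Apply Lemma 3 to $E$ at every centre, with radius $R$ and tolerance $\eta/4$. If some call returns $\psi$ with $|E\psi|\ge\eta/4$, add $\psi$ as an atom with $u=E\psi$, replace $E$ by $E-u\psi^\top$, and repeat. Each update lowers $\|E\|_F^2$ by $|u|^2$. So the loop stops, and the first two conditions in (5) hold.

For the third, let $\phi$ be a product vector. If $D(\phi,y)\le R$ for some centre $y$, then $|E\phi|\le\eta/2$ by Lemma 3. Otherwise, let $\phi^-$ be $\phi$ without its last factor. By (4), the inner products of $\phi$ with the new atoms, and of $\phi^-$ with the old atoms, have modulus at most $e^{-(R-1)/2}=\eta^2/(16d)$. Hence
$$|E\phi|\le|W_j\phi|+\frac{\eta}{4d}\le|W_{j-1}\phi^-|+\frac{\eta}{4d}\le\eta_{j-1}+\frac{\eta}{2d}=\eta_j .$$

There are $O(d\eta^{-4})$ calls to Lemma 3. Finally, $R^l\le l!\,e^R$ for every integer $l\ge0$, and $e^R=\mathrm{poly}(d/\eta)$. Taking $l=O(\eta^{-2})$ gives the stated cost. ∎

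### 4.4 Covering the Joint Range

Let $X=X_1\times\dots\times X_d$ be a finite grid. We allow its points to carry a *label* $\chi(x)=\sum_j\chi_j(x_j)$ in a finite abelian group $\Gamma$. Labels are needed only in Appendix A. We write $\odot$ for the entrywise product.

**Lemma 5.** *Let $g(x)=g_1(x_1)\odot\dots\odot g_d(x_d)$ with $g_j:X_j\to[-1,1]^q$, and let $0<\delta\le1/2$. In time $(q/\delta)^{O(q)}\mathrm{poly}(n,|\Gamma|)$ one can find a set $Z\subseteq X$ of at most $|\Gamma|(q/\delta)^{O(q)}$ points with the following property. Every $x\in X$ has some $x'\in Z$ with the same label and $|g(x)-g(x')|\le\delta$.*

*Proof.* Let $h=1/\lceil16q/\delta^2\rceil$. Consider a controlled Markov chain on $h\mathbb Z^q\cap[-1,1]^q$, starting at $v_0=\mathbf 1$. Under the control $x_j$, the state $v_j$ is obtained by rounding each entry of $v_{j-1}\odot g_j(x_j)$ without bias to a neighbouring multiple of $h$.

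Suppose an entry $v$ is multiplied to give $y$, which is rounded to $v'$. Then $\mathbb E|v'|=|y|$. Since $|v|$ is a multiple of $h$ and $|v|\ge|y|$, we also have $\operatorname{Var}v'\le h(|v|-|y|)$. It follows that, under any control,
$$\Xi_j=|v_j-g_1(x_1)\odot\dots\odot g_j(x_j)|^2+h\|v_j\|_1$$
has conditional expectation at most $\Xi_{j-1}$. Its initial value is $qh$.

Fix a target lattice point $a$ and a target label. Let the terminal cost be $|v_d-a|^2$ if the label is correct, and $+\infty$ otherwise. By backward induction, compute the optimal expected cost $V_j$ as a function of $v_j$ and the partial label. Then run forwards. At each step take an optimal control, and choose a rounding outcome that does not increase $V_j+\Xi_j$. One exists by averaging. Add the resulting point $x'$ to $Z$, and do this for every target.

Now let $x\in X$. Consider the target formed by $\chi(x)$ and the lattice point $a$ nearest to $g(x)$. Under the fixed controls $x_1,\dots,x_d$ we have $\mathbb Ev_d=g(x)$ and $\mathbb E|v_d-g(x)|^2\le qh$. Thus $V_0\le qh+qh^2\le2qh$. The forward run therefore ends with the correct label and with
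$$|v_d-a|^2+|v_d-g(x')|^2\le3qh.$$
Consequently $|g(x)-g(x')|\le(1+\sqrt6)\sqrt{qh}\le\delta$. ∎

A *tensor function* on $X$ is a map $F(x)=\langle w,\bigotimes_j\phi_j(x_j)\rangle$, where $w$ is explicit and the $\phi_j(x_j)$ are given unit vectors. Its *size* is $|w|$.

**Proposition 6.** *Let $F_1,\dots,F_L$ be tensor functions, possibly with different feature vectors, whose squared sizes sum to at most $B^2$. Let $0<\delta\le B/2$ and $\kappa_0=B^2/\delta^2$. In time $2^{O(\kappa_0\log\kappa_0)}\mathrm{poly}(n,|\Gamma|)$ one can find a set $Z\subseteq X$ of at most $|\Gamma|\,2^{O(\kappa_0\log\kappa_0)}$ points with the following property. Every $x\in X$ has some $x'\in Z$ with the same label and $\max_l|F_l(x)-F_l(x')|\le\delta$.*

*Proof.* Let $B_l$ be the size of $F_l$. Functions with $B_l\le\delta/2$ vary by at most $\delta$ and can be ignored. Normalise each of the others and apply Proposition 4 with $\eta=\delta/(4B_l)$. This approximates $F_l$ within $\delta/4$ by a combination of at most $256B_l^2/\delta^2$ functions $\prod_j\langle\psi_j,\phi_j(x_j)\rangle$. The coefficient vector has norm at most $B_l$.

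There are at most $256\kappa_0$ such functions in total. Apply Lemma 5 to all of them with tolerance $\delta/(2B)$. Then $|F_l(x)-F_l(x')|\le\delta/2+B_l\delta/(2B)\le\delta$. ∎

## 5 Bounds on Adversarial Robustness

Proposition 6 controls each entry of the mean and covariance separately. This suffices for the class probabilities, with no loss depending on $m$. Let $\Pi_i(\mu,\Sigma)$ be the expectation of $\sigma_i$ under $\mathcal N(\mu,\Sigma)$, and let $\|\cdot\|_{\max}$ denote the largest modulus of an entry.

**Lemma 7.** $|\Pi_i(\mu,\Sigma)-\Pi_i(\mu',\Sigma')|\le\|\mu-\mu'\|_{\max}+\|\Sigma-\Sigma'\|_{\max}$.

*Proof.* By Gaussian integration by parts, the derivative of $\Pi_i$ along the segment joining the two arguments is
$$\sum_a(\mu'-\mu)_a\,\mathbb E\,\partial_a\sigma_i+\tfrac12\sum_{a,b}(\Sigma'-\Sigma)_{ab}\,\mathbb E\,\partial_a\partial_b\sigma_i .$$
It is therefore enough that $\sum_a|\partial_a\sigma_i|\le1$ and $\sum_{a,b}|\partial_a\partial_b\sigma_i|\le2$. Both are immediate for the probit and logistic functions. For the softmax,
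$$\partial_a\sigma_i=\sigma_i(\delta_{ia}-\sigma_a),\qquad\partial_a\partial_b\sigma_i=\sigma_i\big[(\delta_{ia}-\sigma_a)(\delta_{ib}-\sigma_b)-\sigma_a(\delta_{ab}-\sigma_b)\big].$$
The first sum equals $2\sigma_i(1-\sigma_i)$. The second is at most $\sigma_i[4(1-\sigma_i)^2+4(1-\sigma_i)]\le2$. ∎

We also need to evaluate the $m$-dimensional integral deterministically. From now on, set
$$\kappa=\frac{J^4s^4(1+\mathcal I)}{\epsilon^2}\le\frac{J^4s^4(1+4\,\mathrm{KL})}{\epsilon^2}.\tag{6}$$

**Lemma 8.** *For any $x$, one can compute $\pi_i(x)$ to within $\epsilon/4$ in time $2^{O(\kappa\log\kappa)}\mathrm{poly}(N,d,m)$.*

*Proof.* By (2) and (3), the squares of the off-diagonal entries of $\bar\Sigma(x)$ sum to at most $s^4\mathcal I$. Let $I$ consist of $i$ and the rows containing an off-diagonal entry of modulus above $\epsilon/8$. Then $|I|\le1+64\kappa$.

Set all off-diagonal entries outside $I\times I$ to zero. The matrix remains positive semi-definite, and $\pi_i$ changes by at most $\epsilon/8$ by Lemma 7. The coordinates outside $I$ are now independent of each other and of $\xi_I$.

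Write $\xi_I=\bar\mu_I+\bar\Sigma_{II}^{1/2}z$ with $z$ standard normal. The entries of the square root have modulus at most $s$. Truncate and round each $z_l$ to $\mathrm{poly}(\kappa)$ values, with mean absolute error at most $\epsilon/(16s|I|)$. This costs at most $\epsilon/16$ and leaves $2^{O(\kappa\log\kappa)}$ values of $\xi_I$. For $m=1$ we are done.

For the softmax, use the identity
$$\sigma_i(\xi)=\int_0^\infty e^{-u}\prod_{a\ne i}\exp(-ue^{\xi_a-\xi_i})\,du.$$
Given $\xi_I$ and $u$, the expectation of the product factorises into one-dimensional integrals. Each integrand is monotone with values in $[0,1]$, and so is their product as a function of $u$. Averaging such a function over $l$ equally spaced quantiles has error at most $1/l$. Taking $l=O(m/\epsilon)$ throughout gives a further error of at most $\epsilon/16$. ∎

## 6 Certification Algorithm

**Algorithm 1.** *Input:* a posterior (1), a box $T$ and a tolerance $\epsilon$.

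1. Form a grid $X\subset T$ with $O(\Lambda\kappa\sqrt d)$ equally spaced points per side, storing only its sides.
2. Split the inner products in (2) into tensor functions on $X$.
3. Compute $Z$ by Proposition 6, with $B^2=1+\mathcal I$ and $\delta=\epsilon/(8J^2s^2)$.
4. Evaluate each $\pi_i$ on $Z$ by Lemma 8. Let $p_i^-$ and $p_i^+$ be the least and greatest values.
5. Return $[p_i^--3\epsilon/4,\ p_i^-+\epsilon/4]$ for the minimum and $[p_i^+-\epsilon/4,\ p_i^++3\epsilon/4]$ for the maximum.

**Theorem 9.** *Suppose that every $k_a$ is $J$-separable, and let $\kappa$ be given by (6). Algorithm 1 is deterministic and solves Problem 1 in*
$$2^{O(\kappa\log\kappa)}\,\mathrm{poly}(N,d,m,\Lambda)$$
*operations, where the implied constant and the polynomial are absolute. The set $Z\subset T$ has $2^{O(\kappa\log\kappa)}$ points, and every $x\in T$ has some $x'\in Z$ with*
$$\|\bar\mu(x)-\bar\mu(x')\|_{\max}\le\epsilon/4,\qquad\|\bar\Sigma(x)-\bar\Sigma(x')\|_{\max}\le\epsilon/4.\tag{7}$$

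*Proof.* We have $|\Psi_a(x)-\Psi_a(x')|^2\le2\Lambda|x-x'|$. By (2) and (3), each entry of $\bar\mu$ and $\bar\Sigma$ changes by at most $2s\sqrt{2\mathcal I\Lambda|x-x'|}$ between $x$ and $x'$. With the grid of line 1, this is at most $\epsilon/8$ when $x'$ is the grid point nearest to $x$.

Write $k_a=\sum_{r\le J}\alpha_{ar}k_{ar}$, with product kernels $k_{ar}$ and $\sum_r\alpha_{ar}\le s^2$. Factorise the Gram matrix of the $j$th factor of $k_{ar}$ on $X_j\cup\{x_j^{(1)},\dots,x_j^{(N)}\}$. This gives unit vectors $\phi_{arj}(\cdot)$ of polynomial dimension. On $X$ and the training inputs we may then take
$$\Psi_a(x)=\bigoplus_r\sqrt{\alpha_{ar}}\bigotimes_j\phi_{arj}(x_j).$$

The vectors $w_a$ and $w_{ab}$ split into at most $J$ and $J^2$ orthogonal components, respectively. Each component is an explicit tensor of order $d$. For $w_{ab}$, this follows by pairing the two factors that belong to each coordinate.

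Hence every entry of $\bar\mu$ and $\bar\Sigma$ is a constant plus a combination of at most $J^2$ tensor functions, with coefficients of modulus at most $s^2$. By (3), the squared sizes of all these functions sum to $\mathcal I$. So line 3 represents each grid point with entrywise error at most $J^2s^2\delta=\epsilon/8$. Adding the grid error proves (7).

By Lemma 7, the extrema of $\pi_i$ over $Z$ are within $\epsilon/2$ of those over $T$. Since $Z\subset T$ and line 4 has error at most $\epsilon/4$, the intervals in line 5 are valid. The cost follows from Proposition 6, with $\kappa_0=64\kappa$, and from Lemma 8. ∎

Equation (7) also gives the range of the posterior mean for regression. Since one point $x'$ serves for all classes, it likewise gives the worst-case margin $\min_T(\pi_i-\max_{a\ne i}\pi_a)$ to within $O(\epsilon)$. Running Algorithm 1 alongside branch-and-bound retains the latter's anytime bounds, at twice the smaller of the two costs.

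### 6.1 Time Complexity

**Cost of Branch-and-Bound.** On a box $R$, Patanè et al. (2021) bound $\pi$ from below by minimising over separate intervals for the mean and the variance. Their algorithm stops only when this bound is at least $\pi_{\min}(T)-\epsilon$ on every box of the partition. This can require exponentially many boxes in cases where Theorem 9 gives polynomial time.

**Proposition 10.** *There is a constant $c>0$ with the following property. For every $d\ge2$, there is a probit model with a squared-exponential kernel, $N=1$ and $\mathrm{KL}<1$, for which any such partition has at least $(c/\epsilon)^{d-1}/d$ boxes. This holds even if the intervals are exact.*

*Proof.* Take the kernel $2^{-|x-x'|^2}$, prior mean $4/3$ and one input at the origin, with $t=-1/6$ and $S=1/2$. This is the posterior after observing the value $1$ with unit Gaussian noise. Let $T=[0,\sqrt{2/d}]^d$ and $k=2^{-|x|^2}\in[1/4,1]$. Then $\pi=P(k,k)$, where
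$$P(k',k'')=\Phi\Big(\frac{4/3-k'/6}{\sqrt{2-k''^2/2}}\Big)$$
and $\Phi$ is the normal distribution function. The derivative of $P(k,k)$ has the sign of $2k-1$, so the minimum is at $k=1/2$.

Suppose that $k$ has range $[k_-,k_+]\ni1/2$ on $R$. The lower bound on $R$ is at most $P(k_+,k_-)$. On $[1/4,1]^2$, the two partial derivatives of $P$ are respectively negative and positive, and bounded away from zero. The stopping condition therefore forces $k_+-k_-=O(\epsilon)$.

Change coordinates to $u_j=dx_j^2/2\in[0,1]$. The minimisers form the section $\sum_ju_j=d/2$. A box meeting it has average side length $O(\epsilon)$. By the inequality of arithmetic and geometric means, its projection onto the first $d-1$ coordinates has volume at most $(\epsilon/c)^{d-1}$. The projection of the section has volume at least $1/d$, because a sum of uniform variables has a symmetric unimodal density. ∎

**Cost of Any Algorithm.** The Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that time $2^{\Omega(n)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

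We use a standard consequence of the PCP theorem (Arora et al., 1998) and the linear-size reductions of Papadimitriou and Yannakakis (1991). There are constants $\Delta$ and $\gamma>0$ such that estimating the maximum cut to within $\gamma n$, in graphs with $n$ vertices and degrees between $1$ and $\Delta$, is NP-hard. Under Gap-ETH, it takes time $2^{\Omega(n)}$.

**Theorem 11.** *Consider two-class logistic models with kernel $e^{-|x-x'|^2/2}$, trained by the Laplace approximation, whose posterior mean is constant.*

1. *Problem 1 is NP-hard for some fixed $\epsilon>0$.*
2. *Under Gap-ETH, it cannot be solved in time $2^{o(\kappa)}\mathrm{poly}(N,d)$. This holds for fixed $\epsilon$, and it also holds for bounded $\mathcal I$.*

*Proof.* Take a graph as above and a parameter $\theta\in[n^{-1/4},\theta_0]$, where $\theta_0$ is a small constant. Implied constants depend only on $\Delta$. Let $d=n$ and $T=[-n^{-1/2},n^{-1/2}]^n$.

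For each edge $f=\{u,v\}$, put $y_f=\theta(e_u+e_v)$. The dataset contains three copies of each of $y_f$ and $-y_f$, with labels $+,+,-$. The prior mean is $\ln2$.

At the prior mean, the log-likelihood gradient on each triple is $(1/3,1/3,-2/3)$, which sums to zero. The prior mean is therefore the posterior mode, and $\bar\mu\equiv\ln2$. The Laplace approximation gives $S=(\mathbf K+\frac92I)^{-1}$. Each triple thus acts on the variance as one observation with noise variance $3/2$.

Pass to sums and differences of the observations at $y_f$ and $-y_f$. This gives
$$1-\bar\Sigma(x)=e^{-|x|^2}\big[c^\top(C+\nu I)^{-1}c+h^\top(H+\nu I)^{-1}h\big],\qquad\nu=\tfrac34e^{2\theta^2},$$
where
$$C_{ff'}=\cosh\langle y_f,y_{f'}\rangle,\quad H_{ff'}=\sinh\langle y_f,y_{f'}\rangle,\quad c_f=\cosh\langle y_f,x\rangle,\quad h_f=\sinh\langle y_f,x\rangle.$$
Each edge meets at most $2\Delta$ edges, so $\|H\|=O(\theta^2)$ and $\|C-\mathbf 1\mathbf 1^\top\|=O(\theta^4)$.

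By the Sherman–Morrison formula, $\mathbf 1^\top(C+\nu I)^{-1}\mathbf 1=1-O(1/n)$. On $T$ we have $|c-\mathbf 1|=O(\theta^2/\sqrt n)$. Since $n\ge\theta^{-4}$, the first term in the bracket is $1+O(\theta^4)$. The second is $\frac43\theta^2q(x)+O(\theta^4)$, where $q(x)=\sum_{\{u,v\}}(x_u+x_v)^2\le2\Delta|x|^2$. Hence, uniformly on $T$,
$$1-\bar\Sigma(x)=\exp\big(-|x|^2+\tfrac43\theta^2q(x)\big)+O(\theta^4).$$

For small $\theta_0$ the exponent is concave, so it is minimised at a vertex of $T$. Its minimum is $-1+\frac{16}3\theta^2U/n$, where $U$ is the least number of uncut edges.

The function $v\mapsto\Pi(\ln2,v)$ is smooth and has negative derivative for $v>0$. Indeed, its derivative with respect to $\sqrt v$ is
$$\int_0^\infty z\big[\sigma'(\ln2+z\sqrt v)-\sigma'(\ln2-z\sqrt v)\big]\mathcal N(z\mid0,1)\,dz<0.$$
It follows that
$$\pi_{\min}(T)=c_0+c_1\theta^2U/n+O(\theta^4)$$
for computable absolute constants $c_0$ and $c_1>0$. If $\theta_0$ is small enough, solving Problem 1 with $\epsilon=c_1\gamma\theta^2/2$ determines $U$ to within $\gamma n$. Rounding the instance to polynomially many bits does not affect this.

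Finally, $\mathbf K\mathbf t=0$. The non-zero eigenvalues of $\mathbf K^{1/2}S\mathbf K^{1/2}$ have the form $\lambda/(\lambda+\nu)$, with $\lambda$ an eigenvalue of $C$ or $H$. All but one are $O(\theta^2)$. Thus $\mathcal I\le1+O(n\theta^4)$ and $\kappa=O(n)$. The choice $\theta=\theta_0$ gives the claims for fixed $\epsilon$, and $\theta=n^{-1/4}$ gives the claim for bounded $\mathcal I$. ∎

## 7 Conclusion

The prediction ranges of a GP classifier can be certified in time polynomial in the dimension, the number of classes and the number of training points, once the tolerance and the divergence from the prior are fixed. For separable kernels with fixed $J$ and $s$, the exponent is optimal up to a logarithmic factor under Gap-ETH.

These are worst-case results. The constants are large, and $\mathrm{KL}$ usually grows with the dataset, so we do not claim a practical speed-up. We leave open whether the factor $\log\kappa$ can be removed, and whether a nearly linear exponent is attainable for Matérn and rational quadratic kernels.

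## Appendix A. Further Kernels and Input Regions

**Proposition 12.** *Problem 1 can also be solved deterministically in the following cases.*

1. *The kernels are $J$-separable, and $T$ is a box intersected with an $\ell_p$ ball centred in it, for $1\le p<\infty$. The cost is as in Theorem 9.*
2. *Each $k_a$ has the form $\sum_{r\le J}\alpha_{ar}\cos(\omega_{ar}^\top(x-x'))\,k_{ar}(x,x')$, with $\alpha_{ar}\ge0$, product kernels $k_{ar}$, and $P$ distinct frequency vectors in total. The cost is multiplied by $(d\kappa)^{O(P)}$.*
3. *Each $k_a$ is a Matérn or rational quadratic kernel with a fixed shape parameter, and $\Lambda$ also bounds the entries of $\mathbf t$ and $S$. The cost is $2^{\mathrm{poly}(\kappa)}\mathrm{poly}(N,d,m,\Lambda)$, with $J=1$ in (6).*

*Proof.* Section 5 and the grid estimate in Theorem 9 do not use separability. It therefore suffices to establish (7).

*Case 1.* Let the ball have centre $x^*$ and radius $\rho$, and include $x^*$ in the grid. Use the labels
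$$\chi_j(x_j)=\min\{Q+1,\ \lceil Q|x_j-x_j^*|^p/\rho^p\rceil\}$$
in the cyclic group of order $d(Q+1)+1$. Grid points with label at most $Q$ lie in $T$.

Given $x\in T$, shrink it towards $x^*$ by the factor $1-d/Q$, and round towards $x^*$. The resulting grid point has label at most $Q(1-d/Q)^p+d\le Q$. For $Q$ and the grid resolution polynomial in $d$, $\Lambda$ and $\kappa$, this changes each posterior entry by at most $\epsilon/8$. Now proceed as before, keeping only the points of $Z$ with label at most $Q$.

*Case 2.* Expand each cosine of a difference. Every posterior entry becomes a constant plus at most $4J^2$ terms $\beta(x)F(x)$. The $F$ are tensor functions whose squared sizes sum to $\mathcal I$. Each $\beta$ is a coefficient of modulus at most $s^2$ times at most two sines or cosines of phases $\omega^\top x$.

Use labels in $\mathbb Z_Q^P$, obtained by rounding $Q\omega_jx_j/(2\pi)$ to the nearest integer. Points with equal labels have phases within $2\pi d/Q$ of each other, modulo $2\pi$. Proposition 6 then gives entrywise error at most $4J^2s^2(\delta+4\pi d\sqrt{\mathcal I}/Q)$ on the grid. This is at most $\epsilon/8$ for $\delta=\epsilon/(64J^2s^2)$ and a suitable $Q=O(d\sqrt\kappa)$.

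*Case 3.* These kernels are scale mixtures $k_a=\alpha_a\,\mathbb E\,e^{-u\varphi_a}$. Here $\varphi_a(x,x')$ is a weighted squared distance, and $u$ has a Gamma or inverse Gamma law. We reduce the number of scales to $\mathrm{poly}(\kappa)$. Put $B^2=s^4(1+\mathcal I)$ and $\eta=\epsilon/(192B)$.

First replace the law of $u$ by its quantiles at the levels $(r-\frac12)/l$, for $r=1,\dots,l$. This changes each kernel by at most $s^2/l$ everywhere. For some $l\ge\eta^{-2}$ polynomial in $N$, $m$, $\Lambda$ and $\kappa$, each posterior entry changes by at most $\epsilon/64$, and $\mathcal I$ changes by at most one.

Up to a constant, each entry $e$ is now an average of tensor functions, indexed by one scale for the mean and two for the covariance. Let $B_e$ be the root mean square of their sizes. By (3), $\sum_eB_e^2\le B^2$. We simplify each entry in three steps.

(i) Discard every term with a scale whose level lies outside $[\eta^2,1-\eta^2]$. These form a fraction at most $8\eta^2$, so the error is at most $3\eta B_e$ by Cauchy–Schwarz. For each kernel, the remaining scales have ratio at most $\eta^{-O(1)}$.

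(ii) Let $\langle w,\phi(x)\rangle$ be a remaining term, of size $b>0$. Apply Proposition 6 to it with $\delta=\eta b/2$. If some output point $y$ has $c=\langle w,\phi(y)\rangle$ with $|c|\ge\delta$, replace $w$ by $w-c\phi(y)$ and repeat with the same $\delta$. Each update lowers $|w|^2$ by $c^2$. Hence there are at most $4/\eta^2$ updates, and $\sum|c|\le2b/\eta$. The final residual is at most $\eta b$ on the grid.

Averaging over the terms approximates the entry, within a further $\eta B_e$, by a combination of functions $e^{-u\varphi_a(x,y)}$ or $e^{-u\varphi_a(x,y)-u'\varphi_{a'}(x,y)}$. The coefficients have $\ell_1$ norm at most $2B_e/\eta$.

(iii) Round all scales down to powers of $1+\eta^2$. Each exponential changes by at most $\eta^2$, so the error is at most $2\eta B_e$. Group the terms by their rounded scales. There are at most $G=O(\eta^{-5})$ groups per entry. Each group is a tensor function whose size is at most the $\ell_1$ norm of its coefficients.

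The squared sizes of all groups sum to at most $4B^2/\eta^2$. Apply Proposition 6 to them with tolerance $\epsilon/(32G)$, so that $\kappa_0=\mathrm{poly}(\kappa)$. Each grid point is then represented with entrywise error at most $2(\epsilon/64+6\eta B)+\epsilon/32=\epsilon/8$. ∎
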